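\documentclass[a4paper,12pt]{article}
\usepackage[total={6in,9in},top=1in,left=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newcommand\block[1]{\par\smallskip\noindent\textit{#1}}
\newcommand\X{\mathcal X}
\newcommand\F{\mathcal F}
\newcommand\V{\mathcal V}
\newcommand\Ev{\mathcal E}
\newcommand\RR{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\ps{\mathsf{PS}}
\newcommand\pc{\mathsf{PC}}
\newcommand\mdl{\mathsf{MDL}}
\DeclareMathOperator\clip{clip}
\allowdisplaybreaks

\title{When Probability Smoothing Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
Probability Smoothing, the elementary model of the PAQ compressors, has redundancy of order $\sqrt{ST}$ on sequences of length $T$ with respect to a Piecewise Stationary Source with $S$ segments. More elaborate models reach order $S\log T$. Smoothing, however, gives its guarantee for all yes/no questions (events) about the next letter at once, over any alphabet. We study when an arbitrary model can do better under this requirement. For all events over $N$ letters and $S\geq2$ the minimax redundancy is $\Theta(\min\{\sqrt{ST},\,N+S\log(eT/S)\})$. For the set differences of any nontrivial family of events and fixed $S\geq2$ there are exactly two rates: $\Theta(\log T)$ if the family has finite Littlestone dimension, and $\Theta(\sqrt T)$ otherwise. In the second case, which includes the intervals of the real line, no model beats smoothing by more than a constant factor. The same holds for bivariate distribution functions. Univariate distribution functions are an exception. For them we obtain redundancy $O(S\log^2T)$ from a new binary model that is monotone in its input, and we show that monotone models cannot avoid the factor $\log^2T$.
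\end{quote}

\section{Introduction}

\paragraph{Background.}
A statistical compressor rests on Elementary Models (EMs), simple rules that turn past letters into a distribution on the next one. An EM should follow changing statistics. The usual yardstick is its redundancy, the excess of its code length over that of the best Piecewise Stationary Source (PWS) with $S$ segments.

Probability Smoothing (PS) multiplies all probabilities by a constant and gives the freed mass to the letter just seen. Mattern \cite{mattern15,mattern17} proved redundancy bounds for PS that grow roughly like $\sqrt T$ in the sequence length $T$. Since logarithmic growth is attainable, PS appears to trade accuracy for speed.

PS has a property that this comparison misses: its update commutes with merging letters. The probability it gives to a set $A$ of letters is the prediction of binary PS on the bits ``$x_t\in A$''. One smoothed distribution thus serves every question of this form, such as a bit of some binarization, a cell of some quantizer or a range query. The question may be chosen afterwards, each question may have its own change points, and the alphabet size does not matter. We ask whether any model offers this with less redundancy than PS.

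\paragraph{Previous Work.}
For a fixed alphabet and fixed $S$ the optimal redundancy has order $S\log T$ \cite{merhav93}. Weighted transition diagrams attain it \cite{shamir99,willems96}, and Partition Tree Weighting (PTW) gives $O(S\log^2T)$ at lower cost \cite{ptw13}. These bounds grow linearly in the alphabet size $N$. For PS the bounds are $O(S\sqrt T)$ for bits \cite{mattern15} and, in the leading term, $O(S\sqrt{NT\log(NT)})$ for $N$ letters, where $S$ may be replaced by one plus the total variation of the PWS \cite{mattern17}.

Estimators that are linear in the data adapt poorly to jumps, both offline \cite{donoho98} and online \cite{baby19}. Those lower bounds assume linearity. Ours assume only that predictions are distributions.

Forecasts that must serve many users at once are studied for several losses or evaluators \cite{chernov09,frongillo26,kleinberg23} and for several quantile levels, where forecasts must not cross \cite{ding25,kim26}. We know of no earlier work that determines the redundancy with respect to PWSs when it has to be small for every event of a family.

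\paragraph{Our Contribution.}
We obtain the following minimax rates for $2\leq S\leq T$. Here $\F^-$ consists of the differences $A\setminus B$ of members of a family $\F$, and $\dim$ is the Littlestone dimension.
\begin{center}\small
\begin{tabular}{lll}
\hline
Events & Minimax redundancy & Theorem\\
\hline
$\F^-$ with $\dim\F=d<\infty$ & $O((d+S)\log T)$ & \ref{thm:main}\\
$\F^-$ with $\dim\F=\infty$ & $\Theta(\sqrt{ST})$ & \ref{thm:main}\\
intervals in $\RR$, quadrants in $\RR^2$ & $\Theta(\sqrt{ST})$ & \ref{thm:main}\\
all events over $N$ letters & $\Theta(\min\{\sqrt{ST},\,N+S\log(eT/S)\})$ & \ref{thm:all}\\
half-lines in $\RR$ & $O(S\log^2T)$ & \ref{thm:half}\\
\hline
\end{tabular}
\end{center}
Wherever the rate is $\sqrt{ST}$, PS is optimal up to a constant among all models, whatever their time and memory. For $S=1$ every family admits redundancy $O(\log T)$, so a single change point causes the jump to $\sqrt T$. We also show that on large alphabets no model attains $O(\sqrt{ST})$ for all $S$ at once. The linear dependence on $S$ in Mattern's bounds is then unavoidable.

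The last row shows that taking differences matters, since half-lines have infinite dimension. It rests on a new binary EM that has the redundancy order of PTW and, like PS, never lowers its prediction when a past $0$ is changed to a $1$.

Sections~\ref{sec:notation} and~\ref{sec:models} fix notation and define the models. Section~\ref{sec:analysis} proves the first four rows, Section~\ref{sec:half} treats half-lines, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation}
\label{sec:notation}

\paragraph{Sequence, Alphabet and Event.}
We write $x_{i:j}:=x_i\dots x_j$ and $x_{<t}:=x_{1:t-1}$. The alphabet $\X$ is any set. An \emph{event} is a subset of $\X$, a \emph{family} $\F$ is a set of events, and $\F^-:=\{A\setminus B\mid A,B\in\F\}$. An event is \emph{nontrivial} if it is neither $\emptyset$ nor $\X$. Throughout, $T\geq2$ is the sequence length, $\eps:=1/(2T+2)$ and $z^+:=\max\{z,0\}$. Logarithms are natural, and constants hidden in the bounds of our lemmas and theorems are absolute.

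\paragraph{Distribution and Model.}
To handle events that have not yet occurred we add two \emph{escape letters} $\top$ and $\bot$, which never appear in the input. The first counts as inside every event, the second as outside. A \emph{distribution} $p$ is a finitely additive probability on the subsets of $\X\cup\{\top,\bot\}$, and it predicts $p[A]:=p(A\cup\{\top\})$ for the event $A$. A \emph{model} $\mdl$ maps each $x_{<t}$ to a distribution $p_t$. Allowing escape letters and finite additivity only strengthens the lower bounds. All our upper bounds use finite support, except Lemma~\ref{lem:dimension} on infinite alphabets.

A \emph{binary model} maps bits $y_{<t}$ to the probability of a $1$. It is \emph{monotone} if this probability is non-decreasing in each past bit.

\paragraph{Code Length and KL Divergence.}
A probability $p$ gives the bit $y$ the code length $\ell(p,y)$, where $\ell(p,1):=\log\frac1p$ and $\ell(p,0):=\log\frac1{1-p}$. If $y=1$ has probability $q$, then by Pinsker's inequality
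\begin{equation}
\E[\ell(p,y)-\ell(q,y)]=D(q\parallel p)\geq2(p-q)^2. \label{eq:pinsker}
\end{equation}

\paragraph{Littlestone Dimension.}
The empty family has dimension $-1$ and any other family has dimension at least $0$. We have $\dim\F\geq k+1$ if, for some letter $x$, both $\{A\in\F\mid x\in A\}$ and $\{A\in\F\mid x\notin A\}$ have dimension at least $k\geq0$ \cite{littlestone88}. The VC dimension is at most $\dim\F$. We use two known results.
\begin{itemize}
\item \emph{Ladders} (Shelah and Hodges, see \cite[Theorem 3]{alon19}). If $\dim\F=\infty$, then for every $k$ there are letters $z_0,\dots,z_k$ and events $A_0,\dots,A_k\in\F$ such that $z_i\in A_j$ if and only if $i\leq j$.
\item \emph{Nets} \cite{haussler87}. Consider a distribution on a finite set, a family of VC dimension at most $d$, where $d\geq1$, and $0<\delta<1$. Some set of $O(\frac d\delta\log\frac{2d}\delta)$ letters meets every member of probability above $\delta$.
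\end{itemize}

\section{The Models}
\label{sec:models}

\paragraph{Probability Smoothing.}
Let $\delta_x$ be the point mass at $x$.
\begin{dfn}
For $\lambda>0$ and $\alpha:=e^{-\lambda}$, the model $\ps$ predicts $p_1:=\frac12(\delta_\top+\delta_\bot)$ and $p_{t+1}:=\alpha p_t+(1-\alpha)\delta_{x_t}$.
\end{dfn}
For each event $A$, the numbers $p_t[A]$ are the predictions of the binary model of \cite{mattern17} with share factor $0$ and uniform initial distribution.

\paragraph{Piecewise Stationary Sources.}
Every event gets its own competitor.
\begin{dfn}
A \emph{PWS} with at most $S$ segments is a sequence $q_{1:T}$ of probabilities that changes its value at most $S-1$ times. Let $h_S(y_{1:T})$ be the minimum of $\sum_t\ell(q_t,y_t)$ over these sequences. The \emph{redundancy} of $\mdl$ on $\F$ is
\[
R_\mdl(\F,T,S):=\sup_{x_{1:T}}\ \sup_{A\in\F}\Big[\sum_{t=1}^T\ell(p_t[A],y_t)-h_S(y_{1:T})\Big],\quad\text{where }y_t:=\one[x_t\in A].
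\]
The \emph{minimax redundancy} is $R(\F,T,S):=\inf_\mdl R_\mdl(\F,T,S)$.
\end{dfn}
The redundancy of a binary model is defined in the same way, with a supremum over bit sequences. Randomization cannot lower the minimax redundancy, since $\ell$ is convex in $p$. Counting letters, with initial count $\frac12$ for each escape letter, yields the KT estimator \cite{kt81} on every event. Hence $R(\F,T,1)=O(\log T)$ for all $\F$.

\paragraph{Perturbed Clipping.}
Our binary model takes a vote, for every \emph{level} $\theta\in(0,1)$, on whether the probability of a $1$ exceeds $\theta$. For a fixed level we write
\[
\nu:=\theta(1-\theta),\quad r_s:=y_s-\theta,\quad L:=\log(1+T^2),\quad \gamma(n):=\sqrt{1+36\nu n/L},
\]
and $g(d):=(d+1-\theta)^+-(d-\theta)^+$. The function $g$ increases from $0$ to $1$ and equals $1$ on $[1,\infty)$. Let $\clip(z,B)$ be the point of $[-B,B]$ closest to $z$.
\begin{dfn}
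\label{dfn:pc}
Let $\xi_0,\dots,\xi_T$ be independent, with density proportional to $e^z$ on $[L,2L]$, and let $B_{t,s}:=\xi_s\gamma(t-s)$. Given $y_{1:t}$, compute
\begin{equation}
Z_{t,0}:=B_{t,0},\qquad Z_{t,s}:=\clip(Z_{t,s-1}+r_s,\,B_{t,s})\quad\text{for }1\leq s\leq t, \label{eq:recursion}
\end{equation}
and the \emph{vote} $\pi_t(\theta):=\E\,g(Z_{t,t})$. The \emph{Perturbed Clipping} model $\pc$ gives $y_{t+1}=1$ the probability $\eps+\int_\eps^{1-\eps}\pi_t(\theta)\,d\theta$.
\end{dfn}
The model is deterministic, since the noise is averaged out. It is monotone, since $\clip$ and $g$ are non-decreasing and the bounds $B_{t,s}$ do not depend on the input.

\section{Analysis}
\label{sec:analysis}

\paragraph{Outline.}
We first prove upper bounds, for PS and for small families. The lower bounds then exploit a conflict. To follow a short burst on some event, a model must put noticeable mass on recent letters. By additivity, this mass disturbs the events on which nothing has changed. The task is to make these disturbances accumulate on one event that the model cannot single out.

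\paragraph{Upper Bounds.}
The first lemma is a variant of the bounds in \cite{mattern15,mattern17}. We prove it to avoid their extra factors.
\begin{lem}[Smoothing]
\label{lem:ps}
Every family satisfies $R_\ps(\F,T,S)\leq\lambda T+4S/\lambda$. For $\lambda=2\sqrt{S/T}$ this is $4\sqrt{ST}$.
\end{lem}
\begin{proof}
Fix an event. Let $p$ and $p'$ be the induced distributions on $\{0,1\}$ before and after the bit $y$, and let $q$ be the distribution of the competitor. As $p'(1-y)=\alpha p(1-y)$,
\[
\log\frac{p'(y)}{p(y)}=\lambda+\log\frac{p'(0)p'(1)}{p(0)p(1)}.
\]
This sums to at most $\lambda T$, because the product $p(0)p(1)$ starts at its maximum. Next we use $\log z\leq2(\sqrt z-1)$, $\sum_b\sqrt{q(b)p'(b)}\leq1$ and $\delta_y-p'=\frac\alpha{1-\alpha}(p'-p)$ to get
\[
\log\frac{q(y)}{p'(y)}\leq\frac{2\alpha}{1-\alpha}\sum_{b}\sqrt{q(b)}\,\frac{p'(b)-p(b)}{\sqrt{p'(b)}}\leq\frac{4\alpha}{1-\alpha}\sum_b\sqrt{q(b)}\Big(\sqrt{p'(b)}-\sqrt{p(b)}\Big).
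\]
Over a segment this telescopes to at most $4\alpha/(1-\alpha)\leq4/\lambda$.
\end{proof}

For small families we exchange the order of play, as in Hart's proof of calibration \cite{hart22}. The cost $\log|\F|$ below is familiar from prediction with several evaluators \cite{chernov09}. Let $\X$ be finite. For a law $\mu$ on $\X^T$, let $\mu_t$ be the conditional law of $x_t$ given $x_{<t}$ and let $p_t^\mu:=(1-2\eps)\mu_t+\eps\delta_\top+\eps\delta_\bot$. A \emph{rule} maps each $x_{<t}$ to an event $E_t$. Its \emph{$S$-excess} is $\sum_t\ell(p^\mu_t[E_t],y_t)-h_S(y_{1:T})$, where $y_t=\one[x_t\in E_t]$. An event is a constant rule.

\begin{lem}[Duality]
\label{lem:duality}
For finite $\X$ the following statements hold.
\begin{enumerate}
\item[(a)] $R(\F,T,S)$ is at most the supremum over $\mu$ of the expected largest $S$-excess of an event in $\F$.
\item[(b)] For any $\mu$, the expected largest $S$-excess among $G$ rules is at most $1+\log G+\log\binom{T+2S}{2S}$.
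\end{enumerate}
In particular $R(\F,T,S)\leq\log|\F|+O(S\log(eT/S))$ for $S\leq T$.
\end{lem}
\begin{proof}
(a) The models that always give mass $\eps$ to each escape letter form a compact convex set. On this set the largest redundancy over $\F$ for a fixed input is continuous and convex. By the minimax theorem the law $\mu$ of the input may be chosen first, and we answer it with $p^\mu$.

(b) An optimal PWS is determined by the numbers of zeros and ones in its segments. Hence a fixed list of at most $\binom{T+2S}{2S}$ PWSs contains an optimal one for every bit sequence. For one rule and one PWS $q_{1:T}$, the conditional expectation of $\exp(\ell(p_t^\mu[E_t],y_t)-\ell(q_t,y_t))$ given $x_{<t}$ is at most $1/(1-2\eps)=1+1/T$. The product over $t$ therefore has expectation at most $e$. Bound the largest product by the sum of all products and apply Jensen's inequality.
\end{proof}

To replace $\log|\F|$ by the dimension we use the experts of Ben-David, P\'al and Shalev-Shwartz \cite{bendavid09}. They reproduce the bits of an event. We add nets so that they also reproduce its probabilities.

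\begin{lem}[Finite Dimension]
\label{lem:dimension}
If $d\geq1$ and $\dim\F\leq d$, then $R(\F^-,T,S)=O((d+S)\log T)$.
\end{lem}
\begin{proof}
We may assume $d<T$, since always predicting $\frac12$ has redundancy at most $T\log2$. Let $\X$ be finite for now, and fix $\mu$.

\block{Following an Event.}
For non-empty $\V\subseteq\F$, let $E(\V)$ be the set of letters $x$ with $\dim\{A\in\V\mid x\in A\}=\dim\V$, and let $\V_x:=\{A\in\V\mid x\in A\triangle E(\V)\}$. By the definition of the dimension, $\dim\V_x<\dim\V$. For each $x_{<t}$ and $\V$, fix an ordered net of at most $M=T^{O(1)}$ letters that meets every set $A\triangle E(\V)$, $A\in\V$, of $\mu_t$-probability above $\eps^2$. These sets have VC dimension at most $d$, so the net exists.

Given $A\in\F$ and $x_{1:T}$, start with $\V=\F$ and do the following in step $t$.
\begin{enumerate}
\item While $\mu_t(A\triangle E(\V))>\eps^2$, pick a net letter $x\in A\triangle E(\V)$ and replace $\V$ by $\V_x$.
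\item Output $E_t:=E(\V)$.
\item If $x_t\in A\triangle E_t$, replace $\V$ by $\V_{x_t}$.
\end{enumerate}
The event $A$ stays in $\V$, so there are at most $d$ replacements. Record each by its step and by the position of $x$ in the net, with position $0$ for item~3. Replaying a record does not require $A$. Thus every possible record defines a rule, if we skip instructions that name no letter or would empty $\V$. There are at most $(1+T(M+1))^d=T^{O(d)}$ records.

\block{Competing on Differences.}
Pairs of records give $T^{O(d)}$ rules $E_t\setminus E'_t$. For any input and any $A,A'\in\F$, one of these rules has a probability within $2\eps^2$ of $p_t^\mu[A\setminus A']$ in every step, and it has the same bit in all but $2d$ steps. All probabilities lie in $[\eps,1-\eps]$. So the code length for $A\setminus A'$ exceeds that for the rule by at most $2\eps T+2d\log\frac1\eps$. Giving each differing bit its own segment adds at most $4d$ segments to a PWS and does not increase its code length. Hence the $S$-excess of $A\setminus A'$ is at most the $(S+4d)$-excess of the rule plus $O(d\log T)$. Lemma~\ref{lem:duality} gives the claim.

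\block{Infinite Alphabets.}
The set of all models is compact in the product topology. The required bound for one input and one event defines a closed subset. Finitely many requirements involve finitely many input letters, and restricting $\F$ to these letters does not increase its dimension. By the finite case they can be met together, and by compactness so can all requirements.
\end{proof}

\paragraph{Lower Bounds.}
We start with the standard cost of locating the change points.
\begin{lem}[Counting]
\label{lem:counting}
If $\F$ contains a nontrivial event and $2\leq S\leq T$, then $R(\F,T,S)\geq\frac S4\log\frac{eT}S$.
\end{lem}
\begin{proof}
Use one letter inside the event and one outside. The model then induces a distribution on bit sequences. Those with at most $S$ runs have $h_S=0$, and their number is $2\sum_{j<S}\binom{T-1}j\geq\max\{2^S,\binom T{S-1}\}$. One of them has code length at least $\max\{S\log2,\frac S2\log\frac TS\}\geq\frac S4\log\frac{eT}S$.
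\end{proof}

If all events are allowed, bursts can be made invisible to the model.
\begin{lem}[Hidden Blocks]
\label{lem:blocks}
Let $\F$ consist of all events over $N\geq2$ letters and let $2\leq S\leq T$. If $R_\mdl(\F,T,1)\leq a$, then
\[
R_\mdl(\F,T,S)\geq\tfrac1{384}\min\{N,\ T,\ ST/a\}.
\]
\end{lem}
\begin{proof}
Let $b:=\lfloor S/2\rfloor\geq S/3$ and $z:=\min\{\frac N{2b},\frac Tb,\frac T{8a}\}$. It suffices to prove the bound $bz/16$. For $z<1$ it follows from Lemma~\ref{lem:counting}. Otherwise let $n:=\lfloor z\rfloor\geq z/2$. We prove the bound $bn/8$.

\block{The Input.}
Name $2bn$ letters $(k,i,s)$, where $1\leq k\leq b$, $1\leq i\leq n$ and $s=\pm1$. Let $K:=\lfloor T/(bn)\rfloor$. Divide the first $T':=bKn\geq T/2$ steps into $b$ epochs, each consisting of $K$ blocks of length $n$. Draw independent fair signs $s_1,\dots,s_T$. If $t$ is the $i$-th step of a block in epoch $k$, let $x_t:=(k,i,s_t)$. For $t>T'$ let $x_t:=(1,1,s_t)$.

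An array $\zeta$ of signs defines the event $A_\zeta:=\{(k,i,\zeta_{k,i})\}_{k,i}$. By additivity,
\[
2p_t[A_\zeta]-1=c_t+\langle w_t,\zeta\rangle,\quad\text{where }w_t(k,i):=p_t(k,i,1)-p_t(k,i,-1)
\]
and $c_t$ does not depend on $\zeta$.

\block{A Stationary Event.}
Draw $\zeta$ uniformly and independently of the input. Given $\zeta$, the bits of $A_\zeta$ are fair and independent. With the Euclidean norm, \eqref{eq:pinsker} gives
\begin{equation}
\textstyle\sum_t\E\|w_t\|^2\leq2a. \label{eq:weights}
\end{equation}

\block{An Event with Bursts.}
Now, independently of the input and of each other, choose a uniform block in each epoch and fair signs $\sigma_1,\dots,\sigma_b$. Let $t(k,i)$ be the $i$-th step of the block chosen in epoch $k$, and set $\zeta_{k,i}:=\sigma_ks_{t(k,i)}$. In that block all bits of $A_\zeta$ equal $\one[\sigma_k=1]$. The competitor predicts these bits with certainty and predicts $\frac12$ elsewhere.

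Outside the chosen blocks, $s_t$ is independent of $\zeta$ and the past, so the expected redundancy of such a step is non-negative. In the chosen block of epoch $k$ we use $\log\frac1p\geq1-p$. It bounds the redundancy of step $t$ from below by $\frac12(1-\sigma_k(c_t+\langle w_t,\zeta\rangle))$. The average of this over $\sigma_1,\dots,\sigma_b$ is
\[
\frac12\Big(1-\sum_iw_t(k,i)s_{t(k,i)}\Big)\geq\frac12\big(1-\sqrt n\|w_t\|\big)\geq\frac14\big(1-n\|w_t\|^2\big).
\]
Each step $t\leq T'$ is chosen with probability $1/K$. By \eqref{eq:weights} and $2na\leq T'/2$, the chosen blocks contribute at least $(T'-2na)/(4K)\geq bn/8$.

Finally, alter the input after the last chosen block by repeating the last letter of that block, and let the competitor keep its prediction. The altered steps have non-negative redundancy, earlier steps are unaffected, and the competitor has at most $2b\leq S$ segments.
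\end{proof}

For intervals, a model can learn the endpoints of a stationary event to any fixed precision. We therefore use fresh digits of the endpoints in each phase. Call a real function $\Phi(u,v)$ \emph{submodular} if
\[
\Phi(u,v')-\Phi(u,v)\geq\Phi(u',v')-\Phi(u',v)\quad\text{whenever }u\leq u'\text{ and }v\leq v'.
\]

\begin{lem}[Hidden Interval]
\label{lem:interval}
Let $T\geq32$ and $2\leq S\leq T$. For some $M$ there are random integers $0\leq u<M\leq v<2M$ and $i_1,\dots,i_T\in\{0,\dots,2M\}$, and a random PWS $q_{1:T}$ with at most $S$ segments, with the following properties.
\begin{enumerate}
\item[(a)] Given $u$, $v$, $q_{1:T}$ and $i_{<t}$, the probability of $u<i_t\leq v$ is $q_t$.
\item[(b)] If each $\Phi_t$ is a submodular function determined by $i_{<t}$, then
\[
\textstyle\sum_t\E(\Phi_t(u,v)-q_t)^2\geq\sqrt{ST}/26000.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $b:=\lfloor S/2\rfloor$, $m:=\lceil(2T/b)^{1/4}\rceil\geq2$, $K:=\lfloor T/m^2\rfloor$ and $M:=m^K$. Since $m^2\leq4\sqrt{2T/b}\leq T$, we have $K\geq T/(2m^2)\geq\sqrt{ST}/20$. The first $Km^2$ steps form $K$ phases of length $m^2$.

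\block{The Endpoints.}
Each phase $k$ independently receives a \emph{type} $(u_k,v_k,\sigma_k)$. With probability $m^{-2}$ it is the \emph{burst} $(m-2,0,1)$. Otherwise it is uniform among the $2(m-1)$ triples $(j,j+\sigma,\sigma)$ with $0\leq j\leq m-2$ and $\sigma\in\{0,1\}$. Set
\[
\textstyle u:=\sum_ku_km^{K-k}\quad\text{and}\quad v:=M+\sum_kv_km^{K-k}.
\]
A phase is \emph{live} if fewer than $b$ earlier phases are bursts. The expected number of bursts is $K/m^2\leq b/2$, so all phases are live with probability at least $\frac12$.

\block{The Input.}
Given the types, the $i_t$ are independent. In a live phase $k$ draw $j$ uniformly from $\{1,\dots,m\}$ and let
\[
i_t:=\begin{cases}
\sum_{l<k}u_lm^{K-l}+jm^{K-k}&\text{with probability }\frac14,\\
M+\sum_{l<k}v_lm^{K-l}+jm^{K-k}&\text{with probability }\frac14,\\
M&\text{with probability }\frac14-\frac{\sigma_k}{4m},\\
0&\text{with probability }\frac14+\frac{\sigma_k}{4m}.
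\end{cases}
\]
The first value lies in $(u,v]$ exactly if $j>u_k$, and the second exactly if $j\leq v_k$. The third always does and the fourth never does. So (a) holds with
\[
q_t:=\frac12+\frac{v_k-u_k-\sigma_k}{4m},
\]
which is $\frac12-\frac{m-1}{4m}$ in a burst and $\frac12$ otherwise. After the last live phase keep $q_t$ unchanged, and let $i_t=M$ with probability $q_t$ and $i_t=0$ otherwise. The PWS has at most $2b\leq S$ segments.

\block{Some Type is Predicted Badly.}
Fix a step $t$ in phase $k$. Condition on types and inputs of the earlier phases for which phase $k$ is live. Let $w$ be the input of phase $k$ before step $t$. It determines $\Phi_t$, and its law $P_{\sigma_k}$ depends on the remaining types only through $\sigma_k$.

For fixed $w$, let $\phi(j,j')$ be the average of $\Phi_t(u,v)$ over the later types, with $(u_k,v_k)$ set to $(j,j')$. This function is submodular, so
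\[
\sum_{j=0}^{m-2}\big(\phi(j,j+1)-\phi(j,j)\big)\geq\phi(m-2,m-1)-\phi(m-2,0).
\]
Each type $\tau$ has a mean error $e_\tau$, namely $e_{j,\sigma}:=\phi(j,j+\sigma)-\frac12$, or $e_*:=\phi(m-2,0)-\frac12+\frac{m-1}{4m}$ for the burst. In these terms the inequality reads
\[
e_*+\sum_{j<m-2}e_{j,1}-\sum_{j\leq m-2}e_{j,0}\geq\frac{m-1}{4m}\geq\frac18.
\]
We have $\sum_\tau1/\Pr[\tau]=m^2+4(m-1)^2/(1-m^{-2})\leq5m^2$. The Cauchy--Schwarz inequality now gives, for every $w$,
\begin{equation}
\textstyle\sum_\tau\Pr[\tau]\,e_\tau^2\geq1/(320m^2). \label{eq:types}
\end{equation}

\block{The Type Stays Hidden.}
The $\chi^2$ divergence of one input under $\sigma_k=1$ from one under $\sigma_k=0$ is at most $1/(2m^2)$. As $w$ is shorter than $m^2$, the KL divergence of $P_1$ from $P_0$ is at most $\frac12$. By Pinsker's inequality, $\sum_w\min\{P_0(w),P_1(w)\}\geq\frac12$. Jensen's inequality and \eqref{eq:types} show that the conditional expectation of $(\Phi_t(u,v)-q_t)^2$ is at least
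\[
\sum_w\min\{P_0(w),P_1(w)\}\sum_\tau\Pr[\tau]\,e_\tau^2\geq\frac1{640m^2}.
\]
Each live phase thus contributes at least $1/640$. The total is at least $K/1280$, which proves (b).
\end{proof}

\paragraph{Putting it all Together.}
The lemmas combine as follows.
\begin{thm}[Main Result]
\label{thm:main}
There is a constant $c>0$ such that the following holds for all $2\leq S\leq T$ and every family $\F$ for which $\F^-$ contains a nontrivial event.
\begin{enumerate}
\item[(a)] If $\dim\F=d<\infty$, then $\frac S4\log\frac{eT}S\leq R(\F^-,T,S)=O((d+S)\log T)$.
\item[(b)] If $\dim\F=\infty$, then $c\sqrt{ST}\leq R(\F^-,T,S)\leq4\sqrt{ST}$, and $\ps$ meets the upper bound.
\item[(c)] The bounds in (b) also hold for the intervals $(a,a']$ in $\RR$ and for the quadrants $(-\infty,a]\times(-\infty,a']$ in $\RR^2$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemmas~\ref{lem:dimension} and~\ref{lem:counting} give (a). Lemma~\ref{lem:ps} gives the upper bounds in (b) and (c), and Lemma~\ref{lem:counting} gives the lower bounds for $T<32$. Let $T\geq32$, take the random objects of Lemma~\ref{lem:interval}, and fix a model.

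\block{Differences.}
Take a ladder $z_0,\dots,z_{2M}$, $A_0,\dots,A_{2M}$ in $\F$ and let $x_t:=z_{i_t}$. The function
\[
\Phi_t(u,v):=p_t(A_v)-p_t(A_u)=p_t[A_v\setminus A_u]-p_t[A_u\setminus A_v]
\]
is submodular, wherever the model puts its mass. The event $A_v\setminus A_u$ occurs exactly if $u<i_t\leq v$, while $A_u\setminus A_v$ never occurs. Compete with $q_{1:T}$ on the first event and with the constant $0$ on the second. By \eqref{eq:pinsker},
\begin{align*}
2R_\mdl(\F^-,T,S)&\geq\sum_t\E\big[2(p_t[A_v\setminus A_u]-q_t)^2+2p_t[A_u\setminus A_v]^2\big]\\
&\geq\sum_t\E(\Phi_t(u,v)-q_t)^2\geq\sqrt{ST}/26000.
\end{align*}

\block{Intervals and Quadrants.}
For intervals let $x_t:=i_t$ and $Q_{u,v}:=(u,v]$. For quadrants let $x_t:=(i_t,-i_t)$ and $Q_{u,v}:=(-\infty,v]\times(-\infty,-u-1]$. In both cases $x_t\in Q_{u,v}$ exactly if $u<i_t\leq v$. For $v\leq v'$ the set $Q_{u,v'}\setminus Q_{u,v}$ does not grow with $u$, so $\Phi_t(u,v):=p_t[Q_{u,v}]$ is submodular. Apply \eqref{eq:pinsker} and Lemma~\ref{lem:interval} as before.
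\end{proof}

\begin{thm}[All Events]
\label{thm:all}
For the family $\F$ of all events over $N\geq2$ letters and $2\leq S\leq T$,
\[
R(\F,T,S)=\Theta\Big(\min\Big\{\sqrt{ST},\ N+S\log\frac{eT}S\Big\}\Big).
\]
\end{thm}
\begin{proof}
Lemmas~\ref{lem:ps} and~\ref{lem:duality} give the upper bound. Lemma~\ref{lem:blocks} with $a=R_\mdl(\F,T,S)$ gives $R_\mdl(\F,T,S)\geq\frac1{384}\min\{N,\sqrt{ST}\}$. Average this with the bound of Lemma~\ref{lem:counting}.
\end{proof}

\paragraph{Discussion.}
By Theorem~\ref{thm:all}, a model for all events must either pay for the whole alphabet or do no better than PS. In particular, PS is optimal up to a constant once $N\geq\sqrt{ST}$. The interval bound needs exponentially many letters instead. This is necessary, since $N$ ordered letters have only $O(N^2)$ intervals and Lemma~\ref{lem:duality} applies.

Lemma~\ref{lem:blocks} also explains the shape of the bounds in \cite{mattern15,mattern17}. Let $N\geq T$. Any model with redundancy $O(\sqrt T)$ on stationary events has redundancy $\Omega(S\sqrt T)$ for $2\leq S\leq\sqrt T$, and PS with $\lambda=1/\sqrt T$ matches this. So the tradeoff in choosing a smoothing rate binds every model. Tuning the rate online or mixing several rates cannot remove it.

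\section{Half-Lines}
\label{sec:half}

\paragraph{Outline.}
Predictions for the half-lines $(-\infty,z]$ form a distribution as soon as they increase with $z$. A monotone binary model ensures this, so it suffices to bound the redundancy of $\pc$.

We split the code length into two-action games, one per level, following Schervish \cite{schervish89}. In each game, \eqref{eq:recursion} finds the best action sequence in hindsight when a switch at time $s$ costs $B_{t,s}$. This is the dynamic program of total variation denoising \cite{johnson13}, so $\pc$ follows a perturbed leader \cite{kalai05}. The switching costs grow with age, and their growth pays for the instability of the leader. Paying for a rarely used override out of its own gains is an idea of Kapralov and Panigrahy \cite{kapralov11}.

\paragraph{Progress at One Level.}
Fix the bits and a level $\theta$. For $c\in\{0,1\}$ let
\[
\beta(n):=L\gamma(n),\qquad W(i,j):=\sum_{s=i+1}^jr_s,\qquad\rho_c(i,j):=\sum_{t=i}^{j-1}(c-\pi_t(\theta))\,r_{t+1}.
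\]
The function $\beta$ is concave and increasing, with $\beta\geq L>\frac32$ and $\beta'=18\nu/\gamma$. We have $\beta(t-s)\leq B_{t,s}\leq2\beta(t-s)$.

\begin{lem}[Noise]
\label{lem:noise}
For $s\leq t$ and any real $w$,
\[
\nu\Pr[|B_{t,s}-w|<1]\leq\beta'(t-s)\big(\Pr[B_{t,s}\leq w-2]+T^{-2}\big).
\]
\end{lem}
\begin{proof}
Let $\gamma:=\gamma(t-s)\geq1$ and $z:=(w-2)/\gamma$. If $z\geq2L$, the left side vanishes. Otherwise let $\kappa:=1/(e^{2L}-e^L)$ be the normalizing constant of $\xi_s$. By convexity, $e^{3a}-e^a\leq18a$ on $[0,1]$. The probability on the left is thus at most $\kappa e^z(e^{3/\gamma}-e^{1/\gamma})\leq18\kappa e^z/\gamma$. Finally, $\kappa e^z\leq\Pr[\xi_s\leq z]+\kappa e^L$ and $\kappa e^L=T^{-2}$.
\end{proof}

For $n=j-i$ the next lemma is a strongly adaptive regret bound \cite{daniely15}. We need the stronger statement that regret stops growing once the evidence for $c$ stays strong.

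\begin{lem}[Level Regret]
\label{lem:level}
Let $0\leq i\leq j\leq T$ and let $n\geq0$ be an integer. If $(2c-1)W(i,t)\geq3\beta(t-i)$ for all $t$ with $i+n<t\leq j$, then $\rho_c(i,j)\leq9\beta(n)$.
\end{lem}
\begin{proof}
We assume $i<j$ and treat $c=1$. Replacing $y$, $\theta$ and $Z$ by $1-y$, $1-\theta$ and $-Z$ turns $\pi_t$ into $1-\pi_t$ and gives the case $c=0$. This changes the sign of $Z_{t,0}$, which we do not use.

\block{The Potential.}
Call $t\in\{i,\dots,j\}$ \emph{early} if $t\leq i+n$ and $t<j$, and \emph{late} otherwise. Let $z_t:=Z_{t,i}$ for early $t$ and $z_t:=\infty$ for late $t$. At time $t$ a bit sequence $e_{i:t}$ has the \emph{score}
\[
-e_iz_t-\sum_{s=i+1}^t\big(e_{s-1}r_s+B_{t,s}|e_s-e_{s-1}|\big),\quad\text{where }0\cdot\infty:=0.
\]
It \emph{switches} at $s$ if $e_s\neq e_{s-1}$. Let $G_t\geq0$ be the largest score, and call the lexicographically first maximizer the \emph{leader}.

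For fixed $t$, let $U_s(b)$ be the largest value of the terms up to index $s$, subject to $e_s=b$. Then $U_i(0)=0$, $U_i(1)=-z_t$ and
\begin{align*}
U_s(0)&=\max\{U_{s-1}(0),\ U_{s-1}(1)-r_s-B_{t,s}\},\\
U_s(1)&=\max\{U_{s-1}(1)-r_s,\ U_{s-1}(0)-B_{t,s}\}.
\end{align*}
Hence $U_s(0)-U_s(1)$ follows the recursion \eqref{eq:recursion}, started from $z_t$ at index $i$. Let $d_t:=U_t(0)-U_t(1)$. We claim that
\begin{equation}
g(d_t)=g(Z_{t,t})\quad\text{for }i\leq t<j. \label{eq:samevote}
\end{equation}
For early $t$ we have $d_t=Z_{t,t}$. For late $t$, note that the recursion from index $i$ to $t$ consists of shifts and clips. It is thus a map $z\mapsto\min\{a',\max\{a,z+W(i,t)\}\}$ with $a\leq a'$. By assumption $Z_{t,i}+W(i,t)\geq\beta(t-i)\geq1$. So $Z_{t,t}$ and $d_t=a'$ are equal or both at least $1$, which proves \eqref{eq:samevote}.

\block{One Step.}
Checking both values of $r\in\{1-\theta,-\theta\}$ gives
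\begin{align*}
(d+r)^+-d^+-g(d)r&=\theta(d+1-\theta)^++(1-\theta)(d-\theta)^+-d^+\\
&\leq\nu\,\one[|d|<1].
\end{align*}
The leader at time $t$ does not switch at $t$. Let $\Gamma_t\geq0$ be the sum of $B_{t,s}-B_{t-1,s}$ over its switches $s$, so $\Gamma_i=0$. Let $\Delta_t:=|z_{t+1}-z_t|$ if $t+1$ is early, and $\Delta_t:=0$ otherwise. Now score the leader of time $t+1$, without its last bit, at time $t$. If $t+1$ is late, this leader has $e_i=0$. In either case
\[
G_{t+1}\leq\max\{U_t(0),U_t(1)-r_{t+1}\}-\Gamma_{t+1}+\Delta_t.
\]
The maximum equals $G_t+(d_t+r_{t+1})^+-d_t^+-r_{t+1}$, hence
\begin{equation}
(1-g(d_t))\,r_{t+1}\leq G_t-G_{t+1}+\nu\,\one[|d_t|<1]-\Gamma_{t+1}+\Delta_t. \label{eq:step}
\end{equation}

\block{Near Ties.}
Fix $t<j$. Consider the recursion that yields $d_t$, started at index $0$ for early $t$ and at index $i$ for late $t$. Call an index $s$ \emph{tight} if the value at $s$ is $\pm B_{t,s}$. A tight index exists, namely $0$ or $i+1$. Let $\Ev_s$ be the event that $|d_t|<1$ and $s$ is the last tight index, and let $w_s:=|W(s,t)|$. On $\Ev_s$ the value at each $s'\geq s$ is $d_t-W(s',t)$. Therefore $s<t$ and
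\begin{equation}
|B_{t,s}-w_s|<1,\qquad B_{t,s'}>w_{s'}-1\quad\text{for }s<s'\leq t. \label{eq:tie}
\end{equation}

\block{Case 1: $s>i$.}
Condition on all noise except $\xi_s$, which fixes $z_t$. Suppose that $\Ev_s$ holds for some value $B^*$ of $B_{t,s}$. At this value, one of $U_s(0)$ and $U_s(1)$ is attained by a switch at $s$, and all later maxima are attained without switching. So a sequence that switches at $s$ attains $U_t(0)$ or $U_t(1)$, and its score exceeds $G_t-1$.

If $B_{t,s}$ is lowered to $w_s-2$ or less, this score rises by more than $1$, by \eqref{eq:tie}. Scores of sequences that do not switch at $s$ stay the same. Hence the leader switches at $s$ whenever $B_{t,s}\leq w_s-2$. If no such $B^*$ exists, $\Ev_s$ has conditional probability $0$. Lemma~\ref{lem:noise} thus gives
\[
\nu\Pr[\Ev_s]\leq\beta'(t-s)\big(\Pr[\text{the leader switches at }s]+T^{-2}\big).
\]
As $B_{t,s}-B_{t-1,s}\geq\beta'(t-s)$, the first terms on the right sum over $s$ to at most $\E\Gamma_t$.

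\block{Case 2: $s\leq i$.}
Here $t$ is early and $\beta'(t-s)\leq\beta'(t-i)$. By \eqref{eq:tie}, independence and Lemma~\ref{lem:noise},
\[
\nu\Pr[\Ev_s]\leq\beta'(t-i)\Big(\Pr[B_{t,s}\leq w_s-2]\prod_{s<s'\leq t}\Pr[B_{t,s'}>w_{s'}-2]+T^{-2}\Big).
\]
The first term in the parentheses is the probability that $s$ is the last index with $B_{t,s}\leq w_s-2$. These probabilities sum to at most $1$.

Since $\beta'\leq18\nu$, the two cases together give
\begin{equation}
\nu\Pr[|d_t|<1]\leq\E\Gamma_t+\beta'(t-i)\,\one[t\text{ is early}]+18\nu/T. \label{eq:ties}
\end{equation}

\block{Summing.}
We have $|\clip(z,B)-\clip(z',B')|\leq\max\{|z-z'|,|B-B'|\}$. By induction along the recursion and by concavity,
\[
\Delta_t\leq\max_{s\leq i}(B_{t+1,s}-B_{t,s})\leq2\beta(t+1-i)-2\beta(t-i).
\]
So $\sum_t\Delta_t\leq2\beta(n)-2L$. Also $G_i\leq|z_i|\leq2L$, and the sum of $\beta'(t-i)$ over early $t$ is at most $18\nu+\beta(n)$. Sum \eqref{eq:step} over $i\leq t<j$, take expectations, and use \eqref{eq:samevote} and \eqref{eq:ties}. The terms $\E\Gamma_t$ cancel, and we obtain $\rho_1(i,j)\leq3\beta(n)+36\nu\leq9\beta(n)$.
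\end{proof}

\paragraph{Code Length Analysis.}
One level can have regret of order $\sqrt T$. The next lemma shows that few levels have large regret.

\begin{lem}[Sum over Levels]
\label{lem:sum}
For $c\in\{0,1\}$ and $0\leq i<j\leq T$,
\[
\int_\eps^{1-\eps}\frac{\rho_c(i,j)^+}{\nu}\,d\theta=O(\log^2T).
\]
\end{lem}
\begin{proof}
By symmetry let $c=1$.

\block{Splitting at the Minimum.}
For a level $\theta$, let $n$ be the largest $k\in\{0,\dots,j-i\}$ with $W(i,i+k)<3\beta(k)$. Let $W^*:=W(i,s)\leq0$ be the minimum of $W(i,\cdot)$ on $\{i,\dots,j\}$. Then $s\leq i+n$, and Lemma~\ref{lem:level} gives
\[
\rho_1(i,s)=\rho_0(i,s)+W^*\leq9\beta(n)+W^*.
\]
For $s+n<t\leq j$ we have $W(s,t)\geq W(i,t)\geq3\beta(t-s)$, so the lemma also gives $\rho_1(s,j)\leq9\beta(n)$. Thus
\begin{equation}
\rho_1(i,j)\leq18\beta(n)+W^*. \label{eq:split}
\end{equation}

\block{Levels with $\nu n\leq L$.}
Here $\beta(n)\leq7L$. Since $\int_\eps^{1-\eps}d\theta/\nu\leq2\log\frac1\eps$, these levels contribute $O(L\log T)$.

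\block{Levels with $\nu n>L$.}
Fix a power of two $k\leq j-i$, and consider such levels with $k\leq n<2k$ and $\rho_1(i,j)>0$. They satisfy $\beta(n)\leq9\sqrt{L\nu k}$. Let $\bar y$ be the smallest mean of $y_{i+1:i+k'}$ over all $k'$ with $k\leq k'<2k$ and $k'\leq j-i$. This number does not depend on $\theta$. The choice of $n$ gives $\bar y-\theta<3\beta(n)/k$, and \eqref{eq:split} gives $\bar y-\theta\geq W^*/k>-18\beta(n)/k$. So $|\theta-\bar y|\leq162\sqrt{L\nu/k}$.

Let $\varphi(\theta):=\int_0^\theta dz/\sqrt{z(1-z)}$. By concavity, $z(1-z)\geq(1-a)\nu$ at $z=\theta+a(\bar y-\theta)$ for $0\leq a\leq1$. Hence
\[
|\varphi(\theta)-\varphi(\bar y)|\leq2|\theta-\bar y|/\sqrt\nu\leq324\sqrt{L/k}.
\]
By \eqref{eq:split} the integrand is at most $162\sqrt{Lk}\,\varphi'(\theta)$. These levels therefore contribute $O(L)$, and there are $O(\log T)$ values of $k$.
\end{proof}

\begin{thm}[Half-Lines]
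\label{thm:half}
The monotone binary model $\pc$ has redundancy $O(S\log^2T)$ for all $S$ at once. Consequently, one model on $\RR$ has redundancy $O(S\log^2T)$ on all half-lines $(-\infty,z]$, for all $S$ at once.
\end{thm}
\begin{proof}
Moving the probabilities of the competitor into $[\eps,1-\eps]$ increases its code length by at most $T\log\frac1{1-\eps}\leq1$. Consider a step with bit $y$, competitor $q\in[\eps,1-\eps]$, votes $\pi$ and prediction $p$. The function $f(\theta):=(y-\theta)/\nu=-\partial\ell(\theta,y)/\partial\theta$ is decreasing. With integrals over $[\eps,1-\eps]$, the definition of $p$ gives
\[
\int(\one[\theta<p]-\pi(\theta))f(\theta)\,d\theta=\int(\one[\theta<p]-\pi(\theta))(f(\theta)-f(p))\,d\theta\geq0.
\]
It follows that
\begin{equation}
\ell(p,y)-\ell(q,y)=\int_p^qf(\theta)\,d\theta\leq\int_\eps^{1-\eps}(\one[\theta<q]-\pi(\theta))\frac{y-\theta}\nu\,d\theta. \label{eq:levels}
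\end{equation}
Over a segment $i+1,\dots,j$ the right side sums to $\int\rho_{\one[\theta<q]}(i,j)/\nu\,d\theta$. This is $O(\log^2T)$ by Lemma~\ref{lem:sum}.

For half-lines, let $F(z)$ be the prediction of $\pc$ on the bits $\one[x_1\leq z],\dots,\one[x_{t-1}\leq z]$. By monotonicity, $F$ is a non-decreasing, right-continuous step function. Let $p_t$ give mass $F(-\infty)$ to $\top$, the jump of $F$ at each past letter to that letter, and the rest to $\bot$. Then $p_t[(-\infty,z]]=F(z)$ for all $z$.
\end{proof}

Unrestricted binary models need only $O(\log T)$ for two segments. The second logarithm is the price of monotonicity.

\begin{thm}[Monotone Models]
\label{thm:monotone}
For $S=2$, the best redundancy of a monotone binary model is $\Theta(\log^2T)$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:half} gives the upper bound. For the lower bound we may assume that $T$ is large and that the redundancy $R$ of the model is at most $\log^2T$. Let $I$ be uniform on $\{1,\dots,\lfloor T/2\rfloor\}$. For $\log T\leq n\leq\sqrt T$ let $\delta_n:=\sqrt{\log T/(64n)}\leq\frac18$. Let $\Ev_n$ be the event that the model predicts at least $\frac12-\frac12\delta_n$ after $I$ zeros followed by $n$ independent random bits. We write $P$ for the law of $I$ and these bits when they are fair, and $Q$ when a $1$ has probability $\frac12-\delta_n$.

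\block{A Stationary Input.}
Draw all $T$ bits independently with probability $\frac12-\delta_n$. By monotonicity, the prediction after $i+n$ bits is at least what it would be if the first $i$ bits were zeros. By \eqref{eq:pinsker}, $R\geq\lfloor T/2\rfloor\,Q(\Ev_n)\,\delta_n^2/2$, so $Q(\Ev_n)\leq T^{-1/4}$.

The KL divergence of $P$ from $Q$ is at most $4n\delta_n^2=\frac1{16}\log T$. Data processing gives $P(\Ev_n)\cdot\frac14\log T\leq\frac1{16}\log T+\log2$. Hence $P(\Ev_n)\leq\frac12$.

\block{An Input with One Change.}
Now draw $I$ zeros followed by fair bits, and compete with the PWS that generates them. By \eqref{eq:pinsker}, no step has negative expected redundancy, and step $I+n+1$ has at least $\delta_n^2/4=\log T/(256n)$. Summing over $n$ gives $R=\Omega(\log^2T)$.
\end{proof}

\paragraph{Discussion.}
The model $\pc$ has a simple randomized form. Draw the noise $\xi$ and a uniform $U\in(0,1)$, so that $g(d)=\Pr[d+U-\theta>0]$. The function $\theta\mapsto W(s,t)+U-\theta$ is affine, positive at $0$ and negative at $1$, while $B_{t,s}$ is positive and concave in $\theta$. Their difference and their sum are therefore positive on initial intervals of $(0,1)$. The endpoints $a_s\leq a'_s$ of these intervals are $0$, $1$ or roots of a quadratic equation. One may view $[a_s,a'_s]$ as a confidence interval for the mean of the last $t-s$ bits.

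Start from $a'_0$ and project onto $[a_s,a'_s]$ for $s=1,\dots,t$, and then onto $[\eps,1-\eps]$. By \eqref{eq:recursion}, the result exceeds a level $\theta\in(\eps,1-\eps)$ with probability $\pi_t(\theta)$. Its expected redundancy is the right side of \eqref{eq:levels}. An encoder and a decoder with shared randomness thus obtain the bound for $\pc$ in expectation, with $O(t)$ operations in step $t$. This form is close to the intersection of confidence intervals \cite{goldenshluger97} and to min-max formulas for total variation denoising \cite{chatterjee24}, which were analyzed under random noise.

\section{Conclusion}
\label{sec:conclusion}

When one distribution has to serve a rich family of events, the $\sqrt{ST}$ redundancy of PS is the best possible up to a constant. For families of differences, ``rich'' means exactly infinite Littlestone dimension. For all events over a finite alphabet, $\sqrt{ST}$ letters suffice. Half-lines escape the lower bound, because they ask only for monotonicity and this costs just a logarithmic factor.

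Several questions remain. For half-lines and fixed $S\geq2$ the minimax redundancy lies between $\log T$ and $\log^2T$, since Theorem~\ref{thm:monotone} does not cover models that treat the thresholds jointly. We do not classify families that are not of the form $\F^-$. On the practical side, the models of Lemmas~\ref{lem:duality} and~\ref{lem:dimension} are not explicit, $\pc$ is far slower than PS, and our constants are not optimized. A monotone EM with the redundancy of $\pc$ and the speed of PTW would be of interest for coders that maintain cumulative probabilities.

\begin{thebibliography}{99}\footnotesize\setlength\itemsep{0pt}
\bibitem{alon19} N. Alon, R. Livni, M. Malliaris, and S. Moran, ``Private PAC learning implies finite Littlestone dimension,'' in \emph{Proc. STOC}, 2019.
\bibitem{baby19} D. Baby and Y.-X. Wang, ``Online forecasting of total-variation-bounded sequences,'' in \emph{Proc. NeurIPS}, 2019.
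\bibitem{bendavid09} S. Ben-David, D. P\'al, and S. Shalev-Shwartz, ``Agnostic online learning,'' in \emph{Proc. COLT}, 2009.
\bibitem{chatterjee24} S. Chatterjee, ``Minmax trend filtering: Generalizations of total variation denoising via a pointwise formula,'' arXiv:2410.03041, 2024.
\bibitem{chernov09} A. Chernov and V. Vovk, ``Prediction with expert evaluators' advice,'' in \emph{Proc. ALT}, 2009.
\bibitem{daniely15} A. Daniely, A. Gonen, and S. Shalev-Shwartz, ``Strongly adaptive online learning,'' in \emph{Proc. ICML}, 2015.
\bibitem{ding25} T. Ding, I. Gibbs, and R. J. Tibshirani, ``Calibrated multi-level quantile forecasting,'' arXiv:2512.23671, 2025.
\bibitem{donoho98} D. L. Donoho and I. M. Johnstone, ``Minimax estimation via wavelet shrinkage,'' \emph{Ann. Statist.}, vol. 26, 1998.
\bibitem{frongillo26} R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider, ``Toward simultaneously optimal regret in U-calibration,'' arXiv:2606.18527, 2026.
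\bibitem{goldenshluger97} A. Goldenshluger and A. Nemirovski, ``On spatially adaptive estimation of nonparametric regression,'' \emph{Math. Methods Statist.}, vol. 6, 1997.
\bibitem{hart22} S. Hart, ``Calibrated forecasts: The minimax proof,'' arXiv:2209.05863, 2022.
\bibitem{haussler87} D. Haussler and E. Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.
\bibitem{johnson13} N. A. Johnson, ``A dynamic programming algorithm for the fused lasso and $L_0$-segmentation,'' \emph{J. Comput. Graph. Statist.}, vol. 22, 2013.
\bibitem{kalai05} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, 2005.
\bibitem{kapralov11} M. Kapralov and R. Panigrahy, ``Prediction strategies without loss,'' in \emph{Proc. NIPS}, 2011.
\bibitem{kim26} H. Kim, I. Gibbs, M. W. Mahoney, and R. J. Tibshirani, ``Online quantile omniprediction for proper losses,'' arXiv:2610.21342, 2026.
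\bibitem{kleinberg23} R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng, ``U-calibration: Forecasting for an unknown agent,'' in \emph{Proc. COLT}, 2023.
\bibitem{kt81} R. Krichevsky and V. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{littlestone88} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, vol. 2, 1988.
\bibitem{mattern15} C. Mattern, ``On probability estimation by exponential smoothing,'' arXiv:1501.01202, 2015.
\bibitem{mattern17} C. Mattern, ``Generalized probability smoothing,'' arXiv:1712.02151, 2017.
\bibitem{merhav93} N. Merhav, ``On the minimum description length principle for sources with piecewise constant parameters,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{schervish89} M. J. Schervish, ``A general method for comparing probability assessors,'' \emph{Ann. Statist.}, vol. 17, 1989.
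\bibitem{shamir99} G. I. Shamir and N. Merhav, ``Low-complexity sequential lossless coding for piecewise-stationary memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{ptw13} J. Veness, M. White, M. Bowling, and A. Gy\"orgy, ``Partition tree weighting,'' in \emph{Proc. Data Compression Conference}, 2013.
\bibitem{willems96} F. M. J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\end{thebibliography}

\end{document}
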